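\documentclass[pra,onecolumn]{revtex4}

\usepackage{amssymb,amsmath,amsfonts,latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}

\def\a{\mathbf{a}}
\def\b{\mathbf{b}}
\def\r{\mathbf{r}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Rank penalized estimation of a quantum state: a proof by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the oracle inequality of Alquier, Butucea, Hebiri, Meziani and Morimae for the rank penalized estimator of an $n$-qubit state. The Frobenius error is summed over a suitable orthonormal basis, and each term is bounded by the triangle inequality for vectors. We recover the original inequality under the original hypothesis, with smaller constants. The leading constant is $1$ as soon as the threshold is twice the noise level. We also prove directly the rate $dn(4/3)^n/m$ for a state of rank $d$ measured $m$ times in each Pauli basis, and the consistency of the estimated rank.
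\end{abstract}

\maketitle

\section{Introduction}

Quantum state tomography recovers a density matrix $\rho$ from measurements on many copies of a system. For $n$ qubits there are $4^n-1$ unknown parameters, but the states prepared in experiments are often close to matrices of small rank. To exploit this, Alquier {\it et al.}~\cite{ABHMM} fit a matrix to the linear inversion estimator $\hat\rho$, with a penalty proportional to the rank. Their main result, \cite[Theorem 4]{ABHMM}, says that this fit achieves, up to explicit constants, the best balance between approximation error and rank. It is used again in \cite{BGK}.

Their proof follows Bunea, She and Wegkamp \cite[Theorem 7]{BSW}, and a similar argument appears in Klopp \cite{Klopp}. One compares the criterion at the estimator and at a competitor. The resulting cross term is bounded by duality between the operator and trace norms, and the trace norm is compared with the Frobenius norm. Two Young inequalities, with tuned weights, then cancel the random rank of the estimator and allow the error to be absorbed in the left-hand side.

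Another line of work studies spectral truncation directly \cite{Chatterjee,Xu,ZJP}. For instance, \cite[Theorem 1]{Xu} is a bound of the same shape with a factor $16$. Closest to our argument is that of Luo, Han and Zhang \cite{LHZ}, who split the error along the retained singular subspace and its orthogonal complement. They assume that the target has exactly the rank at which one truncates.

\bigskip

In this paper we use the same splitting for a target of any rank, and add one observation. On each of the two subspaces, the error at a vector $u$ is at most a constant times $|\rho u|$. Moreover, each subspace has an orthonormal basis in which all but at most $k$ vectors are annihilated by a given matrix of rank $k$. Summing over these bases gives the oracle inequality. There is no cross term, no trace norm, no parameter to tune and nothing to absorb, and the rank of the estimator never has to be bounded. No perturbation theorem for eigenvalues or eigenvectors is needed. We do use the thresholding form of the estimator, which the proof in \cite{ABHMM} does not; it follows from a single identity, proved below.

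To obtain a rate, \cite{ABHMM} appeals to the matrix Hoeffding inequality \cite{Tropp}, whose proof there rests on Lieb's concavity theorem. We get the bound they need by expanding a power of a sum and bounding each product. This device is classical, see \cite{TJ} and, for a refined moment argument, \cite{Tropp2}. Better rates are known through the matrix Bernstein inequality \cite{GKKT}, and our oracle inequality can equally be combined with them.

\bigskip

Section~\ref{setup} fixes the notation and Section~\ref{ident} recalls the inversion formula. Section~\ref{bounds} defines the estimators and states the error bounds. After the conclusions, the Appendix gives the proofs. The main result is Theorem~\ref{main}, and its proof depends only on Fact~\ref{thresh}.

\section{Basic notation and setup}
\label{setup}

The state $\rho$ is a positive semidefinite $2^n\times2^n$ matrix of trace one. Its eigenvalues are $\lambda_1(\rho)\geq\dots\geq\lambda_{2^n}(\rho)\geq 0$, with orthonormal eigenvectors $v_1,\dots,v_{2^n}$.

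Let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices and $\sigma_I=I$. In the setting $\a\in\{x,y,z\}^n$ one measures $\sigma_{a_j}$ on qubit $j$. The outcome $\r\in\{-1,1\}^n$ has probability
$$
p(\a,\r)=\Tr(\rho P_\r^\a),\qquad P_\r^\a=\bigotimes_{j=1}^n\frac{I+r_j\sigma_{a_j}}2 .
$$
Each setting is used $m$ times, with outcomes $X^{\a,1},\dots,X^{\a,m}$. All $3^nm$ outcomes are independent.

We write $|u|$ for the Euclidean norm of a complex vector, $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm. Thus $\|A\|_F^2=\sum_i|Au_i|^2$ for every orthonormal basis $(u_i)$.

\section{Identifiability of the model}
\label{ident}

We write the inversion formula as a tensor product, as in \cite{GKKT}. Put
$$
T_\r^\a=\bigotimes_{j=1}^n\Big(\frac I6+\frac{r_j\sigma_{a_j}}2\Big).
$$
Each factor has eigenvalues $2/3$ and $-1/3$. For $n=1$ and any $2\times2$ matrix $M$,
$$
\sum_{a,r}\Tr(MP_r^a)\,T_r^a=\frac12\Big(\Tr(M)I+\sum_a\Tr(M\sigma_a)\sigma_a\Big)=M .
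$$
This identity passes to tensor products, and by linearity to all $2^n\times2^n$ matrices. Hence the probabilities determine the state.

\begin{fact}\label{inv}
We have $\rho=\sum_{\a,\r}p(\a,\r)\,T_\r^\a$, and $\|T_\r^\a\|=(2/3)^n$ for all $\a,\r$.
\end{fact}

\section{Estimation procedure and error bounds}
\label{bounds}

\subsection{Linear estimator}

Replacing the probabilities in Fact~\ref{inv} by frequencies gives the unbiased Hermitian estimator
$$
\hat\rho=\frac1m\sum_{\a}\sum_{i=1}^mT^\a_{X^{\a,i}} .
$$
This is the linear estimator of \cite{ABHMM}. Indeed, if $\b\in\{I,x,y,z\}^n$ has $d(\b)$ entries equal to $I$, the coefficient of $\sigma_{b_1}\otimes\dots\otimes\sigma_{b_n}$ in $T_\r^\a$ is $2^{-n}3^{-d(\b)}\prod_{j:\,b_j\neq I}r_j\mathbf 1(a_j=b_j)$, which is the weight used there.

\begin{prop}\label{conc}
For every $\varepsilon\in(0,1)$,
$$
\mathbb P\left(\|\hat\rho-\rho\|^2\geq32\Big(\frac43\Big)^n\frac{n\log2-\log\varepsilon}m\right)<\varepsilon .
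$$
\end{prop}

This is the deviation bound of \cite[Proposition 3]{ABHMM}, in the form in which Corollary 5 of that paper uses it.

\subsection{Rank penalized estimator}

For $\nu>0$, let $\hat\rho_\nu$ be any minimizer, over Hermitian matrices $R$, of
\begin{equation}\label{pen}
\|R-\hat\rho\|_F^2+\nu\rank(R).
\end{equation}
Let $U$ be the range of $\hat\rho_\nu$, so that $U^\perp$ is its kernel. We denote the threshold and the noise level by
$$
\tau=\sqrt\nu,\qquad\eta=\|\hat\rho-\rho\| .
$$
It is well known that $\hat\rho_\nu$ is obtained by discarding the eigenvalues of $\hat\rho$ of modulus below $\tau$, see \cite{EY} and \cite[Proposition 1]{BSW}. The following form holds for every minimizer, even when an eigenvalue falls on the threshold.

\begin{fact}\label{thresh}
Let $u$ be a unit vector. If $u\in U$, then $\hat\rho_\nu u=\hat\rho u$ and $|\hat\rho u|\geq\tau$. If $u\in U^\perp$, then $\hat\rho_\nu u=0$ and $|\hat\rho u|\leq\tau$.
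\end{fact}

We can now state the main result. Its second assertion is exactly \cite[Theorem 4]{ABHMM}.

\begin{thm}\label{main}
Suppose that $\eta<\tau$ and put $\kappa=\max\{1,\eta/(\tau-\eta)\}$. Then, for every $2^n\times 2^n$ matrix $R$,
\begin{equation}\label{sharp}
\|\hat\rho_\nu-\rho\|_F^2\leq\kappa^2\|\rho-R\|_F^2+\big(\eta^2+(\tau+\eta)^2\big)\rank(R).
\end{equation}
In particular, for any $\theta>0$ and $c(\theta)=1+2/\theta$, on the event $\{\nu\geq(1+\theta)\|\hat\rho-\rho\|^2\}$,
\begin{equation}\label{oracle}
\|\hat\rho_\nu-\rho\|_F^2\leq\min_{0\leq k\leq2^n}\Big\{c^2(\theta)\sum_{j>k}\lambda_j^2(\rho)+2c(\theta)\nu k\Big\}.
\end{equation}
\end{thm}

Note that the coefficient of the rank in \eqref{sharp} is at most $5\nu$, whereas $2c(\theta)$ is unbounded as $\theta\to0$. Also, $\kappa=1$ when $\tau\geq2\eta$, whereas $c(\theta)>1$ for all $\theta$. A leading constant $1$ is known for the trace norm penalty \cite{KLT}. For the rank penalty it appears in \cite[Theorem 2(ii)]{Klopp}, for the unsquared norm and with a remainder that involves the rank of the target itself. We are not aware of an earlier statement of \eqref{sharp}.

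With the penalty below, Proposition~\ref{conc} shows that the event in Theorem~\ref{main} has probability larger than $1-\varepsilon$. This gives \cite[Corollary 5]{ABHMM}, and the choice $R=\rho$ gives the rate.

\begin{cor}\label{rate}
Let $\theta>0$, $\varepsilon\in(0,1)$ and
$$
\nu=32(1+\theta)\Big(\frac43\Big)^n\frac{n\log2-\log\varepsilon}m .
$$
With probability larger than $1-\varepsilon$, both \eqref{sharp} and \eqref{oracle} hold. If $\rho$ has rank $d$, they imply $\|\hat\rho_\nu-\rho\|_F^2\leq\min\{5,2c(\theta)\}\,d\nu$.
\end{cor}

The vector inequalities behind Theorem~\ref{main} also control $\hat k=\rank(\hat\rho_\nu)$. We recover \cite[Corollary 6]{ABHMM}, which goes back to \cite[Theorem 2]{BSW}.

\begin{cor}\label{rk}
Suppose that $\lambda_k(\rho)>(1+\delta)\sqrt\nu$ and $\lambda_{k+1}(\rho)<(1-\delta)\sqrt\nu$ for some $k$ and some $\delta\in(0,1]$, the second condition being void if $k=2^n$. Then
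$$
\mathbb P(\hat k=k)\geq1-\mathbb P(\|\hat\rho-\rho\|\geq\delta\sqrt\nu).
$$
\end{cor}

For example, fix $\rho$ of rank $d$ and $\theta>0$. Take $\delta=(1+\theta)^{-1/2}$ and $\nu$ as in Corollary~\ref{rate} with $\varepsilon=1/m$. Then $\nu\to0$, so for large $m$ the hypothesis holds with $k=d$, and $\mathbb P(\hat k=d)>1-1/m$ by Proposition~\ref{conc}.

\section{Conclusions}

The rank penalized estimator copies $\hat\rho$ on a subspace where $\rho$ is large, and vanishes on the orthogonal complement, where $\rho$ is small. This description and a count of dimensions prove the oracle inequality. The argument uses neither the measurement model nor the positivity of $\rho$, so \eqref{sharp} holds for any pair of Hermitian matrices of the same size. In that generality $\kappa$ cannot be lowered. Take $1\times1$ matrices, $R=0$ and $0<\eta<\tau$. The triples $(\rho,\hat\rho,\hat\rho_\nu)=(\eta,0,0)$ and $(\tau-\eta,\tau,\tau)$ give $|\hat\rho_\nu-\rho|/|\rho|=1$ and $\eta/(\tau-\eta)$, respectively.

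\section{Appendix}

{\bf Proof of Proposition~\ref{conc}.}
By Fact~\ref{inv}, $W=\hat\rho-\rho$ is the sum of the $N=3^nm$ independent centered Hermitian matrices $(T^\a_{X^{\a,i}}-\mathbb E\,T^\a_{X^{\a,i}})/m$. Call them $Z_1,\dots,Z_N$. Each has norm at most $L=2(2/3)^n/m$.

Expand $W^q$ into ordered products. There are $q!/(q_1!\cdots q_N!)$ products in which each $Z_l$ occurs $q_l$ times. If some $q_l=1$, such a product has mean zero, by conditioning on the other matrices. In any case its trace has modulus at most $2^nL^q$. Summing the exponential series, we get for $t>0$
$$
\mathbb E\Tr e^{\pm tW}\leq2^n\sum_{q_1,\dots,q_N\neq1}\ \prod_{l=1}^N\frac{(tL)^{q_l}}{q_l!}=2^n(e^{tL}-tL)^N\leq2^ne^{Nt^2L^2}.
$$
The last step holds because $e^x-x\leq1+x^2$ on $[0,1]$ and $e^x\leq e^{x^2}$ for $x\geq1$. Since $e^{t\|W\|}\leq\Tr e^{tW}+\Tr e^{-tW}$, Markov's inequality with $t=s/(2NL^2)$ gives, for $s>0$,
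$$
\mathbb P(\|W\|\geq s)\leq2^{n+1}\exp\Big(-\frac{s^2}{4NL^2}\Big),\qquad\text{where }4NL^2=\frac{16}m\Big(\frac43\Big)^n .
$$
For $s^2=32(4/3)^n\log(2^n/\varepsilon)/m$ the bound equals $2^{1-n}\varepsilon^2<\varepsilon$.
\hfill$\Box$

\bigskip

{\bf Proof of Fact~\ref{thresh}.}
Let $(w_i)$ be an orthonormal eigenbasis of $\hat\rho$, with eigenvalues $\mu_i$. Given a Hermitian $R$, let $\Pi$ and $\Pi^\perp$ be the orthogonal projections on its range and its kernel. We have $R=R\Pi$ and $\rank(R)=\|\Pi\|_F^2$, so by Pythagoras' theorem the criterion \eqref{pen} equals
$$
\|R-\hat\rho\Pi\|_F^2+\sum_i\big(\mu_i^2|\Pi^\perp w_i|^2+\nu|\Pi w_i|^2\big).
$$
As $|\Pi^\perp w_i|^2+|\Pi w_i|^2=1$, this is at least $\sum_i\min\{\mu_i^2,\nu\}$, a value attained at $R=\sum_{|\mu_i|\geq\tau}\mu_iw_iw_i^\dagger$. Every minimizer therefore has $R=\hat\rho\Pi$, with $\Pi w_i=0$ when $|\mu_i|<\tau$ and $\Pi^\perp w_i=0$ when $|\mu_i|>\tau$. So $\hat\rho_\nu=\hat\rho$ on $U$, the space $U$ lies in the span of the $w_i$ with $|\mu_i|\geq\tau$, and $U^\perp$ lies in the span of those with $|\mu_i|\leq\tau$.
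\hfill$\Box$

\bigskip

{\bf Proof of Theorem~\ref{main}.}
Put $\Delta=\hat\rho_\nu-\rho$. For a unit vector $u$, Fact~\ref{thresh} and the triangle inequality give
\begin{equation}\label{two}
\begin{aligned}
&|\Delta u|\leq\eta\quad\text{and}\quad|\rho u|\geq\tau-\eta&&\text{if }u\in U,\\
&|\Delta u|=|\rho u|\leq\tau+\eta&&\text{if }u\in U^\perp .
\end{aligned}
\end{equation}
In both cases $|\Delta u|\leq\kappa|\rho u|$.

Let $k=\rank(R)$. Extend an orthonormal basis of $U\cap\ker R$ to one of $U$, and do the same in $U^\perp$. Since $\ker R$ has codimension $k$, each extension adds at most $k$ vectors. Now compute $\|\Delta\|_F^2=\sum_u|\Delta u|^2$ over the union of the two bases. By \eqref{two}, the added vectors contribute at most $k\eta^2+k(\tau+\eta)^2$. Every other vector has $Ru=0$, hence $|\Delta u|\leq\kappa|(\rho-R)u|$, so together they contribute at most $\kappa^2\|\rho-R\|_F^2$. This proves \eqref{sharp}.

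If $\nu\geq(1+\theta)\eta^2$, then $\eta<\tau$ and
$$
\frac\eta{\tau-\eta}=\frac{\eta\tau+\eta^2}{\nu-\eta^2}\leq1+\frac{2\eta^2}{\nu-\eta^2}\leq c(\theta),
\qquad
\eta^2+(\tau+\eta)^2\leq2\nu+3\eta^2\leq2c(\theta)\nu .
$$
Taking $R=\sum_{j\leq k}\lambda_j(\rho)v_jv_j^\dagger$ in \eqref{sharp}, for each $k$, gives \eqref{oracle}.
\hfill$\Box$

\bigskip

{\bf Proof of Corollary~\ref{rk}.}
Suppose that $\eta<\delta\tau$. By \eqref{two}, a unit vector $u\in U$ has $|\rho u|>(1-\delta)\tau$. So $U$ meets the span of the $v_j$, $j>k$, only at $0$, and $\hat k\leq k$. Likewise a unit vector $u\in U^\perp$ has $|\rho u|<(1+\delta)\tau$. So $U^\perp$ meets the span of the $v_j$, $j\leq k$, only at $0$, and $\hat k\geq k$.
\hfill$\Box$

\end{document}
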